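# The Computational Curse of Horizon in Distributional Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation of an expected return escapes the curse of horizon when the transitions are linear in known features. We ask whether the same is true for the joint distribution of a multivariate return. The answer depends on whether one counts data or computation. Let $H$ be the effective horizon. We construct a signed least squares estimator that evaluates any Lipschitz utility of the return at the minimax rate for a scalar mean, up to logarithms. This rate is free of the reward dimension and the number of states, and it requires no model for the return distribution. However, every accurate algorithm that uses $n$ transitions and evaluates the utility at $Q$ points must satisfy $\log n\cdot\log Q\gtrsim H$. This holds even with a concave utility, two actions, a known behavior policy and a chain that mixes in two steps. We attain this trade-off up to logarithmic factors, so the optimal total cost is $\exp\{\widetilde\Theta(\sqrt H)\}$. Generating a single approximate sample of the return is harder still and requires $\exp\{\widetilde\Theta(H)\}$ transitions.

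**Keywords:** Distributional reinforcement learning; Off-policy evaluation; Multivariate reward; Computational-statistical trade-off; Linear Markov decision processes

## 1 Introduction

Batch reinforcement learning (RL) assesses a policy from data collected under another one. In medicine, finance and operations, the assessment often involves several outcomes whose dependence matters. Qi, Bai, Wang and Wang (2025) therefore proposed to estimate the joint law of a multivariate discounted return. They train a generator by a Wasserstein Bellman criterion and compute statistics of interest from its pseudo samples. Their aim is to handle large state spaces and high-dimensional rewards without the curse of horizon, that is, without a cost exponential in $H=(1-\gamma)^{-1}$.

Their guarantee requires a lower bound on the visitation probability of every state-action pair. It also requires the true generator and the optimal discriminators to be smooth functions of few arguments. This leaves the underlying question open: in a large state space where the expected return is easy to evaluate, how hard is the joint distribution?

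We answer this question for linear Markov decision processes (MDPs), the standard such setting. When the feature and reward dimensions are polynomial in $H$, and the two policies overlap, the worst-case costs are as follows.

| Task | Resource | Cost |
|---|---|---|
| Estimate an expected utility of the return | transitions | $\mathrm{poly}(H)$ |
| Estimate an expected utility of the return | transitions plus evaluations of the utility | $\exp\{\widetilde\Theta(\sqrt H)\}$ |
| Generate one approximate sample of the return | transitions | $\exp\{\widetilde\Theta(H)\}$ |

A polynomial amount of data thus contains the answer, but no polynomial-time procedure that treats the utility as a black box can extract it.

The reason is that $n$ off-policy transitions contain stretches of target behavior of length only about $\log n$. A full trajectory must be assembled from $H/\log n$ such pieces. In our hard instances, each splice is likely to be an impossible transition, and the data do not reveal which splices are possible. Negative weights can cancel the impossible trajectories, but only in a sum that is exponentially long in the number of splices. A generator cannot use negative weights at all.

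### 1.1 Related Work

For scalar rewards in tabular models, return distributions can be estimated at essentially the rate of their means (Rowland et al., 2024). With function approximation, Wu et al. (2023) and Hong et al. (2025) obtain guarantees that cover vector rewards. They assume a class of return laws that has bounded complexity and is closed under the Bellman operator. We impose no such class. Signed representations of return laws appear in Bellemare et al. (2019), Wiltzer et al. (2024) and Mohammadi et al. (2026). The closest work to our upper bound is Duan and Wang (2020), who analyze a signed regression estimate of the transition kernel and obtain the minimax rate for the mean. We extend that rate to nonlinear utilities in any dimension. Our weights adapt the decorrelation method of Deshpande et al. (2018).

Liu et al. (2018) break the curse of horizon for the mean by marginal importance sampling. The lower bounds of Wang et al. (2021), Foster et al. (2022) and Jia et al. (2024) are statistical, and they concern models in which the mean is already hard. In our instances the mean is easy, and so is each utility if computation is free. Kane et al. (2022) prove a computational-statistical gap for policy optimization. We know of no earlier such gap for evaluating a fixed policy in a linear MDP. Splicing observed transitions into artificial trajectories goes back to Fonteneau et al. (2013). The distinction between estimating expectations and producing samples has an analogue in quantum error mitigation (Quek et al., 2024).

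Section 2 gives the framework and examples, and Section 3 constructs the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries and Motivating Examples

### 2.1 Problem Formulation and Notations

Let $\mathcal S$ and $\mathcal A$ be finite sets of arbitrary size. Write $\mathcal X=\mathcal S\times\mathcal A$ and $X_t=(S_t,A_t)$. As in Qi et al. (2025), the reward $R_t=r(X_t,S_{t+1})\in\mathbb R^m$ is a known function of the transition. Vector norms are Euclidean, and we scale so that $\|r\|\le1$.

Fix a stationary target policy $\pi$ and a known law $\nu$ for $X_0$, which may be a point mass. Let $\eta$ be the resulting law of $Y=\sum_{t\ge0}\gamma^tR_t$. A *utility* is a 1-Lipschitz function $f:\mathbb R^m\to\mathbb R$ with $f(0)=0$. We write $\eta(f)=\int f\,d\eta$. The *risk* of an estimate $\widehat v$ is $\mathbb E|\widehat v-\eta(f)|$. The metric $W_1(\eta,\eta')$ is the supremum of $\eta(f)-\eta'(f)$ over utilities.

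The data consist of $N$ trajectories of length $T$. We list their $n=NT$ transitions $(X_i,S_i')$ one trajectory after another, and let $\mathcal F_i$ be generated by the first $i$ of them.

**Assumption 1.** *There is a known $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi\|\le1$, and an unknown $\mu:\mathcal S\to\mathbb R^d$, such that the transition probabilities satisfy $p(s'\mid x)=\phi(x)^\top\mu(s')$.*

**Assumption 2.** *Given $\mathcal F_{i-1}$ and $X_i$, the state $S_i'$ has law $p(\cdot\mid X_i)$. There are an integer $\tau\ge1$ and a number $p_{\min}>0$ such that, for every multiple $l$ of $\tau$ with $0\le l\le n-\tau$,*
$$\mathbb E\Big[\frac1\tau\sum_{i=l+1}^{l+\tau}\phi(X_i)\phi(X_i)^\top\,\Big|\,\mathcal F_l\Big]\succeq p_{\min}I .$$

Assumption 1 is the transition model of Jin et al. (2020). Indicator features recover the tabular case. For i.i.d. trajectories and $\tau=T$, Assumption 2 is then the coverage condition of Qi et al. (2025).

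Assumption 2 also covers a few long trajectories. Suppose that the stationary second moment of $\phi$ is at least $\lambda I$, and that the chain is within $\lambda/2$ of stationarity in total variation after $t_0$ steps from any state. If $T\ge4t_0$, one can take $\tau=4t_0$ and $p_{\min}=\lambda/4$.

Some results use overlap as well.

**Assumption 3.** *The trajectories are i.i.d. under a known stationary policy $b$ with $\pi\le\kappa b$. Their initial state has the same law as under $\nu$, and their initial pair satisfies $\mathbb E[\phi(X_0)\phi(X_0)^\top]\succeq p_{\min}I$.*

The symbols $c$ and $C$ denote positive universal constants, and $\lesssim$ hides such a constant.

### 2.2 Motivating Examples

The first two examples are taken from Qi et al. (2025). In *pure exploration*, the reward is a matrix $\psi(X_t)\psi(X_t)^\top$ and the criterion is $\mathbb E[\lambda_{\min}(Y)]$. This is a concave utility that depends on all coordinates of a high-dimensional return.

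In *multi-objective RL*, the criterion is $\mathbb E[f(Y)]$ for a scalarization $f$ supplied by the user. A general-purpose method calls $f$ as a subroutine. We refer to each call as a *query*. The number of queries is a lower bound on the running time.

The third example is *simulation*. An analyst may want pseudo samples of $Y$ before choosing a utility. Adversarial networks, particle methods and learned simulators all provide them. A minimal requirement is that one pseudo sample has approximately the law $\eta$, after averaging over the data.

## 3 Distributional Off-Policy Evaluation via Sequential Least Squares

### 3.1 Distributional Bellman Equation

For $x'=(s',a')$, put $P(x'\mid x)=p(s'\mid x)\pi(a'\mid s')$. Let $\mathsf T_{x,x'}$ push a measure forward by the map $y\mapsto r(x,s')+\gamma y$. The laws $\eta_x$ of $Y$ given $X_0=x$ satisfy
$$\eta_x=\sum_{x'}P(x'\mid x)\,\mathsf T_{x,x'}\eta_{x'}. \tag{1}$$
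Qi et al. (2025) view (1) as a conditional moment model and leave open the construction of a two-stage least squares estimator. We take a two-stage approach. We first estimate the conditional expectation by a linear smoother, and then iterate (1) in the space of signed measures.

### 3.2 First-Stage Weights

Set
$$L=\lceil H\log n\rceil,\qquad B=\tau\Big\lfloor\frac n{\tau L}\Big\rfloor,\qquad \alpha=\frac{56L\log n}{np_{\min}} .$$
Split the first $LB$ transitions into $L$ consecutive folds. Within a fold, write $\phi_1,\dots,\phi_B$ for the observed features, and define
$$G_0=I,\qquad G_j=(I-\alpha\phi_j\phi_j^\top)G_{j-1},\qquad w_j(x)=\alpha\,\phi_j^\top G_{j-1}\phi(x).$$
Unlike an ordinary least squares weight, $w_j(x)$ is determined before $S_j'$ is observed.

**Lemma 1.** *Suppose that Assumptions 1–2 hold and $\alpha\tau\le1$. Then, for every $x$,*
$$\sum_jw_j(x)\phi_j=\phi(x)-G_B\phi(x),\qquad \sum_jw_j(x)^2\le\alpha,\qquad \mathbb E\|G_B\|_F^2\le d\,e^{-\alpha Bp_{\min}/4}.$$

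### 3.3 Estimation

For each transition, independently draw $A_i'\sim\pi(\cdot\mid S_i')$ and put $X_i'=(S_i',A_i')$. Start from $\widehat\eta_x^{(L)}=\delta_0$. For $t=L-1,\dots,0$, use fold number $L-t$ to define
$$\widehat\eta_x^{(t)}=\sum_{j=1}^Bw_j(x)\,\mathsf T_{x,X_j'}\,\widehat\eta^{(t+1)}_{X_j'} . \tag{2}$$
The recursion thus uses the data in the order in which they are listed. Let $\mathcal E$ be the event that $\|G_B\|_F\le n^{-2}$ in every fold. The estimator is $\widehat\eta=\sum_x\nu(x)\widehat\eta_x^{(0)}$ on $\mathcal E$, and $\widehat\eta=\delta_0$ otherwise. It depends on neither the utility nor the behavior policy. Each $\widehat\eta_x^{(0)}$ has at most $B^L$ atoms.

## 4 Statistical and Computational Analysis

We begin with the sample size needed when computation is free.

**Theorem 1.** *Let Assumptions 1–2 hold, and let $f_1,\dots,f_M$ be fixed utilities. If $n\ge3$ and*
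$$np_{\min}\ge CH\log^2n\cdot\max\{\tau,\ H\log n\log(nM)\},$$
*then*
$$\mathbb E\max_{i\le M}|\widehat\eta(f_i)-\eta(f_i)|\lesssim H^2\sqrt{\frac{\log^3n\,\log(nM)}{np_{\min}}}. \tag{3}$$
*Conversely, if $\gamma\ge1/2$ and $p_{\min}\le1/15$, every estimator has worst-case risk at least $c\min\{H,H^2/\sqrt{np_{\min}}\}$, already for $m=1$, $d=3$, $\tau=1$ and $f(y)=y$.*

The bound involves neither $m$ nor $|\mathcal X|$, and $\tau$ enters only through the condition on $n$. It controls any fixed family of utilities, which is weaker than control of $W_1(\widehat\eta,\eta)$. A Wasserstein guarantee follows once a model for the return law is supplied.

**Corollary 1.** *Let $\mathcal G$ be a finite family of probability laws with finite means. Under the conditions of Theorem 1 with $M=|\mathcal G|^2$, there is an estimator $\widehat g\in\mathcal G$ such that*
$$\mathbb E\,W_1(\widehat g,\eta)\le3\min_{g\in\mathcal G}W_1(g,\eta)+CH^2\sqrt{\frac{\log^3n\,\log(n|\mathcal G|)}{np_{\min}}}.$$

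For example, consider generators whose coordinates are $\beta$-Hölder functions of $d_{\mathbb G}$ arguments. For fixed $m$, this class has $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-d_{\mathbb G}/\beta})$. Corollary 1 then gives the rate $n^{-\beta/(2\beta+d_{\mathbb G})}$ up to logarithms. This is the generator term in Theorem 3 of Qi et al. (2025), without their discriminator assumption or the corresponding error term.

For linear $f$, the value $\widehat\eta(f)$ can be computed by matrix products. For general $f$, direct evaluation visits exponentially many atoms. Additional data reduce this cost.

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $0<\varepsilon\le1/2$, and put $n_0=\lceil C(H/(\varepsilon p_{\min}))^5\rceil$. For every integer $\ell\ge1$, there is an algorithm with risk at most $\varepsilon$ for every utility that uses $\lceil2\kappa^\ell n_0\rceil$ trajectories of length $\ell$ and $Q$ queries, where*
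$$\log Q\lesssim(1+H/\ell)\log^2n_0 .$$
*It performs $\mathrm{poly}(n,Q,d,m)$ operations, given access to $\phi,r,\pi,b$ and draws from $\pi$ and $\nu$.*

Our main result is that this exchange of data for computation is unavoidable. Fix $\gamma\ge1/2$ and positive integers $\kappa,N,T$. Define
$$k=1+\min\{T,\ \lfloor\log_\kappa(4n)\rfloor\},$$
with $k=T+1$ when $\kappa=1$.

**Theorem 3.** *There is a finite family of MDPs with $\kappa$ actions and common $\phi,r,\pi,b,\nu$ that has the following properties.*

*(a) Assumptions 1–3 hold with $\tau=2$, $p_{\min}\ge1/(4d)$, and*
$$d\lesssim\{\kappa+\log(nH)\}^2,\qquad m\lesssim(k+H\log H)\log(nH\kappa).$$

*(b) The initial state is uniform. Under both policies the uniform law is stationary, and it is reached in two steps from every state.*

*(c) Suppose that $k\le H$. Every randomized algorithm that sees the data and makes at most $2^{\lfloor H/k\rfloor-1}$ adaptive queries has risk at least $c\sqrt H/k$, for some MDP in the family and some concave utility.*

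For $\kappa=2$, any algorithm with $Q\ge1$ queries and worst-case risk below $c/\sqrt H$ must therefore satisfy
$$\log_2(8n)\cdot\log_2(4Q)\ge H. \tag{4}$$
No complexity assumption is used. By (b), the ratio of the state distributions is identically one, so knowing the marginal importance weights does not help.

The case $\kappa=1$ is also informative. On-policy trajectories of length $T$ require about $2^{H/(T+1)}$ queries in the worst case, whatever $N$ is. Thus $N$ and $T$ are interchangeable in (3), but not for computation.

We next turn to generators, with unlimited computation.

**Theorem 4.** *Let $\widetilde Y$ be any random vector computed from the data and independent randomness. For some MDP in the family of Theorem 3,*
$$W_1\big(\mathrm{Law}(\widetilde Y),\eta\big)\ge\tfrac1{25}\,\gamma^k\sqrt{1+H/k}. \tag{5}$$
*Conversely, under Assumption 3 and for each $\ell\le T$, rejection sampling achieves a distance of at most $H\gamma^\ell+H\exp(-N\kappa^{-\ell})$.*

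One may draw $\widetilde Y$ from any estimated probability law. Hence every probability-valued estimator has bias at least (5) on some fixed utility. For fixed $\gamma$ and $\kappa\ge2$, and the best choice of $T$, both bounds are $n^{-\log(1/\gamma)/\log\kappa+o(1)}$. With dimensions polylogarithmic in $n$, no generator improves on the exponent of rejection sampling, whereas the signed estimator has exponent $1/2$. This does not contradict Qi et al. (2025), whose bound grows with $|\mathcal X|$.

The following corollary makes the table in Section 1 precise.

**Corollary 2.** *Consider all problems that satisfy Assumptions 1–3 with $\kappa=\tau=2$ and $d,m,1/p_{\min}\le H^3$. Let $H$ be large, let $\varepsilon$ be a small universal constant, and let the analyst choose $N$ and $T$.*

*(a) With unlimited queries, $\mathrm{poly}(H)$ transitions suffice for risk $\varepsilon$.*

*(b) The smallest value of $n+Q$ that guarantees risk $\varepsilon$ lies between $2^{\sqrt H-3}$ and $\exp(C\sqrt H\log H)$.*

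*(c) The smallest $n$ that guarantees one sample within $W_1$-distance $\varepsilon$ of $\eta$ lies between $2^{H-3}$ and $\exp(CH\log H)$.*

Theorem 3 treats the utility as a black box. If Assumption 3 is dropped, a gap also holds for an explicit utility. We use the standard *noisy parity assumption* (Blum et al., 1993). It states that no randomized polynomial-time algorithm distinguishes, with constant advantage, uniform elements of $\mathbb F_2^{\lambda+1}$ from independent samples $(v,\langle v,\zeta\rangle+e)$. Here $\zeta\in\mathbb F_2^\lambda$ is a uniform secret, $v$ is uniform, and $e$ is Bernoulli$(1/4)$.

**Theorem 5.** *For every even $H$, there are problems satisfying Assumptions 1–2 with $d,\tau,1/p_{\min}\lesssim H$ and $m\le H^2$, and one explicit utility computable in polynomial time, with the following property. Under the noisy parity assumption, no algorithm running in time $\mathrm{poly}(H)$ has risk at most $1/(30\sqrt H)$ on all these problems.*

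By Theorem 1, polynomially many transitions suffice for this accuracy.

## 5 Conclusion

In linear MDPs, a nonlinear utility of a multivariate return needs essentially no more data than a scalar mean. The curse of horizon survives as a trade-off between data and computation, and it remains statistical for generators. An efficient general method must therefore restrict the rewards, the utility or the return law further.

Three questions remain. The exponents in Corollary 2 differ by a factor of $\log H$. Our computational lower bounds use a reward dimension that grows with $H$, and we have not determined the smallest such dimension. Finally, we have not proved hardness for an explicit utility under overlap.

## Appendix

Auxiliary notation is local to each section.

### A. Proofs of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** For a vector $v$, put $v_j=G_jv$ and $a_j=\phi_j^\top v_{j-1}$. Then $v_j=v_{j-1}-\alpha a_j\phi_j$. Since $\alpha\le1$,
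$$\|v_{j-1}\|^2-\|v_j\|^2\ge\alpha a_j^2. \tag{6}$$
Taking $v=\phi(x)$ and summing over $j$ gives the first two claims.

Now consider a window $l<j\le l+\tau$, where $l$ is a multiple of $\tau$. We have
$$\phi_j^\top v_l=a_j+\alpha\sum_{l<i<j}a_i\,\phi_j^\top\phi_i .$$
Summing over the window gives
$$\sum_j(\phi_j^\top v_l)^2\le(1+\alpha\tau)^2\sum_ja_j^2\le4\sum_ja_j^2 .$$
By (6) and Assumption 2, $\mathbb E\|v_{l+\tau}\|^2\le(1-\alpha\tau p_{\min}/4)\,\mathbb E\|v_l\|^2$. Iterate over the windows and sum over an orthonormal basis of vectors $v$. ∎

In this section $\|\cdot\|_q$ is the $L^q$ norm. We use the following inequality (Rio, 2009): if $q\ge2$, $z$ is a constant and $\mathbb E\xi=0$, then
$$\|z+\xi\|_q^2\le z^2+(q-1)\|\xi\|_q^2. \tag{7}$$

**Lemma A.1.** *Let $\xi_j$ be bounded martingale differences for a filtration $(\mathcal H_j)$. Suppose that $\mathbb E[|\xi_j|^q\mid\mathcal H_{j-1}]\le U^q$ for a constant $U$ and some $q\ge2$. Let $w_j$ be predictable with $\sum_jw_j^2\le\alpha$. Then, for every constant $z$,*
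$$\Big\|z+\sum_jw_j\xi_j\Big\|_q^2\le z^2+q\alpha U^2 .$$

*Proof.* Put $Z_j=z+\sum_{i\le j}w_i\xi_i$ and $c_j=qU^2(\alpha-\sum_{i\le j}w_i^2)$. The sequence $c_j$ is nonnegative and predictable. The conditional versions of Minkowski's inequality and (7) give
$$\mathbb E\big[(Z_j^2+c_j)^{q/2}\mid\mathcal H_{j-1}\big]^{2/q}\le Z_{j-1}^2+qw_j^2U^2+c_j=Z_{j-1}^2+c_{j-1}.$$
Thus $(Z_j^2+c_j)^{q/2}$ is a supermartingale, and the claim follows. ∎

**Proof of Theorem 1.** Put $q=2\log(nM)$. The condition on $n$ ensures that $\alpha\tau\le1$ and $q\alpha L\le1/144$. In particular,
$$L\le n/56,\qquad B\ge n/(2L),\qquad d\le1/p_{\min}\le n,$$
where the bound on $d$ comes from taking traces in Assumption 2. Lemma 1 and Markov's inequality give $\Pr(\mathcal E^c)\le Ld\,n^4n^{-7}\le1/n$.

*Step 1: two consequences of linearity.* For every $g:\mathcal X\to\mathbb R$, there is $\theta_g$ with $Pg(x)=\phi(x)^\top\theta_g$. Assumption 2 implies
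$$\|\theta_g\|\le p_{\min}^{-1/2}\max_x|Pg(x)|. \tag{8}$$
Next, choose $z_1,\dots,z_d\in\mathcal X$ to maximize $|\det(\phi(z_1),\dots,\phi(z_d))|$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every $\phi(x)$ is a combination of these vectors with coefficients in $[-1,1]$. Hence
$$P(\cdot\mid x)\le\sum_{i=1}^dP(\cdot\mid z_i)\quad\text{for all }x. \tag{9}$$

*Step 2: a recursion on histories.* Fix a utility $f$. On histories $h=(x_0,\dots,x_t)$, define
$$V_L(h)=f\Big(\sum_{i<L}\gamma^ir(x_i,s_{i+1})\Big),\qquad V_t(h)=\sum_{x'}P(x'\mid x_t)V_{t+1}(h,x').$$
Then $|V_t|\le H$ and $|\nu(V_0)-\eta(f)|\le H\gamma^L\le H/n$.

Set $\widetilde V_L=V_L$. With $g=\widetilde V_{t+1}(h,\cdot)$ and the data of fold $L-t$, define
$$\widetilde V_t(h)=\sum_jw_j(x_t)g(X_j')+\mathbb 1\{\|G_B\|_F>n^{-2}\}\,\theta_g^\top G_B\phi(x_t).$$
The last term is used only in the analysis. It vanishes on $\mathcal E$, where (2) shows that $\nu(\widetilde V_0)=\widehat\eta(f)$.

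Put $e=g-V_{t+1}(h,\cdot)$ and $\xi_j=g(X_j')-Pg(X_j)$. Lemma 1 gives
$$\widetilde V_t(h)-V_t(h)=Pe(x_t)+\sum_jw_j(x_t)\xi_j-\mathbb 1\{\|G_B\|_F\le n^{-2}\}\,\theta_g^\top G_B\phi(x_t). \tag{10}$$

*Step 3: moments.* Define
$$\epsilon_t=\max_h\|\widetilde V_t(h)-V_t(h)\|_q,\qquad \Delta=\max_x\{P|e|^q(x)\}^{1/q}.$$
The maximum over $h$ is outside the norm, so no union bound over histories is needed. By (9), $\|\Delta\|_q\le d^{1/q}\epsilon_{t+1}\le2\epsilon_{t+1}$. Also $\|Pe(x_t)\|_q\le\epsilon_{t+1}$. By (8), the last term in (10) is at most $n^{-3/2}(H+\Delta)$ in absolute value.

Condition on the earlier folds and their auxiliary actions. This fixes $g$, $e$ and $\Delta$. Let $\mathcal H_{j-1}$ contain $X_j$ together with all earlier transitions and auxiliary actions. Lemma A.1 applies with $z=Pe(x_t)$ and $U=2(H+\Delta)$. Removing the conditioning and using Minkowski's inequality, we obtain
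$$\epsilon_t\le\big\{\epsilon_{t+1}^2+4q\alpha(H+2\epsilon_{t+1})^2\big\}^{1/2}+n^{-3/2}(H+2\epsilon_{t+1}).$$
Since $\epsilon_L=0$, backward induction gives
$$\epsilon_t\le6H\sqrt{q\alpha(L-t)}+3H(L-t)n^{-3/2}\le H .$$
This holds for each of the $M$ utilities. As $M^{1/q}\le2$, the left side of (3) is at most
$$12H\sqrt{q\alpha L}+6HLn^{-3/2}+2H/n .$$
Substituting the values of $q$, $\alpha$ and $L$ proves (3).

*Step 4: the lower bound.* The order of this bound is known from Duan and Wang (2020). We give a short proof for our setting. Take states $\{0,1\}$, and let the reward equal the current state. State $0$ is absorbing and has feature $e_3/\sqrt5$. State $1$ has three actions, with features $e_1/\sqrt5$, $e_2/\sqrt5$ and $(2e_1-e_2)/\sqrt5$. They lead to state $0$ with probabilities $1/4+u/2$, $1/2$ and $u$, respectively.

The transitions are i.i.d. Each of the first two actions at state $1$ is sampled with probability $5p_{\min}$, and state $0$ is sampled otherwise. The target starts at state $1$ and uses the third action, so its value is $(1-\gamma+\gamma u)^{-1}$.

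Compare $u=0$ with $u=u_1:=c\min\{1/H,(np_{\min})^{-1/2}\}$. The values differ by at least $u_1H^2/4$. The Kullback–Leibler divergence between the data laws is at most $Cnp_{\min}u_1^2\le1/2$. Le Cam's two-point bound completes the proof. ∎

**Proof of Corollary 1.** We use the minimum distance method of Yatracos (1985). For each pair in $\mathcal G$, choose a utility attaining their $W_1$-distance. Let $D$ be the maximum absolute discrepancy over these utilities, and let $\widehat g$ minimize $D(g,\widehat\eta)$. For every $g\in\mathcal G$,
$$W_1(\widehat g,g)=D(\widehat g,g)\le2D(g,\widehat\eta)\le2W_1(g,\eta)+2D(\eta,\widehat\eta).$$
Apply the triangle inequality and (3). ∎

### B. Proof of Theorem 2

Accept each trajectory $(X_0,S_1,A_1,\dots,S_\ell)$ with probability
$$\prod_{t=1}^{\ell-1}\frac{\pi(A_t\mid S_t)}{\kappa\, b(A_t\mid S_t)} .$$
Given $X_0$, acceptance has probability $\kappa^{1-\ell}$. The accepted trajectories are therefore i.i.d., have the original law of $X_0$, and follow $\pi$ afterwards. By Chernoff's bound, at least $n_0$ are accepted except with probability $e^{-n_0/4}$. In the exceptional case, output zero. Otherwise keep the first $n_0$.

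Consider the MDP in which one step consists of $\ell$ original steps. Its states are segments $o=(s_1,a_1,\dots,s_\ell)$, and an initial state is padded arbitrarily to form a segment. From $(o,a)$, the next segment starts with a draw from $p(\cdot\mid s_\ell,a)$ and continues under $\pi$. This kernel is linear in $\phi(s_\ell,a)$. The target policy is $\pi(\cdot\mid s_\ell)$.

Put $c_\ell=\sum_{t<\ell}\gamma^t$. The reward of a step is its discounted reward sum divided by $c_\ell$, and the discount factor is $\gamma^\ell$. The return is then $Y/c_\ell$. The effective horizon is
$$H_\ell=H/c_\ell=(1-\gamma^\ell)^{-1}\le1+H/\ell,$$
because $\gamma^{-\ell}\ge1+\ell/H$. The accepted data satisfy Assumption 2 with $\tau=1$.

Replace $\nu$ by the empirical law of $n_0$ independent draws. Apply Theorem 1 to the utility $y\mapsto f(c_\ell y)/c_\ell$, and multiply the result by $c_\ell$. The sample size condition holds by the choice of $n_0$, and the risk is at most
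$$\frac{CH^2\log^2n_0}{\sqrt{n_0p_{\min}}}+\frac H{\sqrt{n_0}}+He^{-n_0/4}\le\varepsilon .$$
The estimator has at most $Q=n_0^{1+\lceil H_\ell\log n_0\rceil}$ atoms. Enumerating them gives the stated costs. ∎

### C. Proofs of Theorems 3 and 4 and Corollary 2

#### C.1 The family

Let $J$ be the smallest multiple of $k$ with $J\ge k+H\log(2^{15}H^2)$. Then $J\ge H$, and truncating the return after $J$ steps changes it by at most
$$H\gamma^J\le2^{-15}\gamma^k/H. \tag{11}$$
Put $K_0=8n^2+(J+1)^2$ and $q_0=\max\{\kappa,16\lceil\log_2K_0\rceil\}$. Choose a prime $q\in[q_0,2q_0]$. Let $D\ge2$ be the smallest integer with $K:=q^D\ge K_0$. Then $D\le q/16$ and $K\le q^2K_0$.

*Transitions.* A state is a pair $(g,z)$, where $g$ is a polynomial over $\mathbb F_q$ of degree less than $D$ and $z\in\mathbb F_q^2$. We call $g$ the *row* of the state, so there are $K$ rows. The actions are $0,\dots,\kappa-1$, viewed in $\mathbb F_q$. For $x=((g,z),a)$, put
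$$\Lambda(x)=\{(i,\ g(i)+ai^D):i\in\mathbb F_q\}.$$
Two such sets with different $(g,a)$ share at most $D$ points. This is the polynomial design of Nisan and Wigderson (1994).

The unknown parameter $\sigma=(\sigma_g)_g$ consists of one permutation of $\mathbb F_q^2$ for each row. Define
$$p_\sigma\big((g',z')\mid x\big)=\frac{\mathbb 1\{\sigma_{g'}(z')\in\Lambda(x)\}}{Kq}. \tag{12}$$
The initial state is uniform. The behavior policy is uniform on the actions, and the target always takes action $0$.

Under (12), the next row is uniform whatever the past. If the current row is uniform and independent of the action, then each point of $\mathbb F_q^2$ lies in $\Lambda(x)$ with probability $1/q$, so the next state is uniform. This proves Theorem 3(b).

*Features.* The kernel (12) is linear in $\phi(x)=q^{-1/2}\mathbb 1_{\Lambda(x)}$. These unit vectors lie in the space of arrays $v$ on $\mathbb F_q^2$ whose averages $\bar v=q^{-1}\sum_yv(i,y)$ do not depend on $i$. We identify this space isometrically with $\mathbb R^d$, where $d=q^2-q+1$.

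For a uniform row, the values $g(i)$ are uniform and pairwise independent. Hence, for every action,
$$\mathbb E(\phi^\top v)^2=q^{-1}\big\{q^2\bar v^2+q^{-1}\|v\|^2-q\bar v^2\big\}\ge q^{-2}\|v\|^2 .$$
The second transition in any window of length two starts from a row that is uniform given all transitions before the window. Assumptions 1–3 therefore hold with $\tau=2$ and $p_{\min}=1/(2q^2)\ge1/(4d)$.

*Rewards.* Let $E=\mathcal X\times\mathcal S$, and call its elements *edges*. The restricted isometry theorem (Baraniuk et al., 2008) provides a linear map $\Pi:\mathbb R^E\to\mathbb R^m$, with $m\lesssim J\log|E|$, such that
$$\tfrac12\|u\|\le\|\Pi u\|\le\|u\|\quad\text{whenever $u$ has at most $2J$ nonzero entries.} \tag{13}$$
Set $r(e)=\Pi\mathbb 1_e$. This reward does not depend on $\sigma$. The choices of $q$, $K$ and $J$ give the bounds on $d$ and $m$, which proves Theorem 3(a).

#### C.2 Paths and splices

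A *path* is any sequence of states $\omega=(s_0,\dots,s_J)$. Its edges are $e_t=((s_t,0),s_{t+1})$, and its return is $y(\omega)=\sum_{t<J}\gamma^tr(e_t)$. An edge is *valid* if it has positive probability under (12). A path is valid if all its edges are. Define
$$\operatorname{def}(\omega)=\Big(\sum_{t<J}\gamma^{2t}\,\mathbb 1\{e_t\text{ is invalid}\}\Big)^{1/2}.$$
If $\omega'$ is valid and $a,a'\ge0$, then
$$\|a\,y(\omega)-a'y(\omega')\|\ge\tfrac a2\operatorname{def}(\omega). \tag{14}$$
To see this, apply (13) and keep only the coordinates of invalid edges. The path $\omega'$ contributes nothing to them, and repeated edges in $\omega$ only increase the norm.

Give the permutations $\sigma_g$ independent uniform priors. Call the data *regular* if the $N(T+1)$ observed states lie in distinct rows and no trajectory takes action $0$ at $k$ consecutive times. Call an edge $((s,0),s')$ *recorded* if the data contain a transition to $s'$, with action $0$, from some state in the row of $s$.

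**Lemma C.1.** *The data are regular with probability at least $1/2$. Given regular data, the following statements hold.*

*(i) Among any $k$ consecutive edges of any path, at least one is unrecorded.*

*(ii) Each unrecorded edge is valid with posterior probability at most $1/16$. These events are independent for edges that enter distinct rows.*

*Proof.* There are at most $2n$ observed rows, and they are i.i.d. uniform. A repetition has probability at most $2n^2/K\le1/4$. A run of $k$ zero actions is impossible if $k=T+1$. Otherwise it has probability at most $n\kappa^{-k}\le1/4$.

For (i), suppose that $e_t$ and $e_{t+1}$ are both recorded. The first corresponding transition ends at $s_{t+1}$, and the second starts in the row of $s_{t+1}$. That row is observed only once, so the two transitions are consecutive in one trajectory. Thus $k$ consecutive recorded edges would give a forbidden run.

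For (ii), the likelihood from (12) factors over the rows, so the $\sigma_g$ remain independent. If an observed transition $(x^*,(g,z^*))$ enters row $g$, then $\sigma_g$ is uniform subject to $\sigma_g(z^*)\in\Lambda(x^*)$. Otherwise $\sigma_g$ is uniform. The validity of an unrecorded edge $(x,(g,z))$ depends only on $\sigma_g$, and there are three cases.

- If no observed transition enters row $g$, the probability is $1/q$.
- If one does and $z\ne z^*$, the probability is at most $q/(q^2-1)$.
- If $z=z^*$, then $x$ and $x^*$ differ in row or action. The probability is $|\Lambda(x)\cap\Lambda(x^*)|/q\le D/q$.

Each of these is at most $1/16$. ∎

#### C.3 Proof of Theorem 3(c)

Put $j=\lfloor H/k\rfloor\ge1$ and $\rho=j/(512H)$. Call a path *simple* if its states lie in distinct rows. Since $\gamma^t\ge1/e$ for $t\le H-1$, (13) shows that every simple path satisfies
$$\sqrt H/8\le\|y(\omega)\|\le\sqrt H. \tag{15}$$
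Write $v(\omega)=y(\omega)/\|y(\omega)\|$, and define
$$f_0(y)=-(1-\rho)\|y\|,\qquad f_\sigma(y)=\min\Big\{f_0(y),\ \min_{\omega'\text{ valid and simple}}-\langle y,v(\omega')\rangle\Big\}.$$
Both functions are concave utilities.

*The expectations differ.* The true target path is valid. It is simple with probability at least $1-(J+1)^2/(2K)\ge1/2$. In that case, (15) gives $(f_0-f_\sigma)(y(\omega))\ge\rho\sqrt H/8$. Since $f_0\ge f_\sigma$ everywhere, (11) yields, for every $\sigma$,
$$\eta_\sigma(f_0)-\eta_\sigma(f_\sigma)\ge\frac{\rho\sqrt H}{16}-2H\gamma^J\ge\frac{j}{2^{14}\sqrt H}. \tag{16}$$

*One query rarely distinguishes them.* Fix regular data and a point $y\ne0$, and put $\bar y=y/\|y\|$. Let $\omega$ be a simple path for which $v(\omega)$ is nearest to $\bar y$. This choice does not involve $\sigma$.

By Lemma C.1(i), we can select $j$ unrecorded edges among the first $jk\le H$ edges of $\omega$. They enter distinct rows. By Lemma C.1(ii), the posterior probability that at least half of them are valid is at most $2^j16^{-j/2}=2^{-j}$.

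Outside this event, $\operatorname{def}(\omega)^2\ge j/(2e^2)\ge j/16$. For every valid simple $\omega'$, the choice of $\omega$ together with (14) and (15) gives
$$\|\bar y-v(\omega')\|\ge\tfrac12\|v(\omega)-v(\omega')\|\ge\tfrac1{16}\sqrt{j/H}.$$
Equivalently, $\langle\bar y,v(\omega')\rangle\le1-\rho$. Hence $f_\sigma(y)=f_0(y)$. The two functions also agree at zero. For all regular data and every $y$, we conclude that
$$\Pr\{f_\sigma(y)\ne f_0(y)\mid\text{data}\}\le2^{-j}. \tag{17}$$

*Adaptive queries do not help.* Run the algorithm on $f_0$. Its queries are determined by the data and its internal randomness, so they are conditionally independent of $\sigma$ given the data. There are at most $2^{j-1}$ of them. By (17) and a union bound, $f_\sigma$ agrees with $f_0$ at all of them with conditional probability at least $1/2$.

Thus, with probability at least $1/4$, the runs on $f_0$ and $f_\sigma$ return the same number. Their two errors then sum to at least the gap in (16). For some $\sigma$ and one of the two utilities, the risk is therefore at least $j/(2^{17}\sqrt H)$. Finally, $j\ge H/(2k)$. ∎

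#### C.4 Proof of Theorem 4

Let $h_\sigma(y)=\min_{\omega'\text{ valid}}\|y-y(\omega')\|$. This function is 1-Lipschitz, and (11) gives $\eta_\sigma(h_\sigma)\le2^{-15}\gamma^k$.

Let $\omega$ be a path, among all paths, whose return is nearest to $\widetilde Y$. Given the data, it is independent of $\sigma$. The triangle inequality and (14) give $h_\sigma(\widetilde Y)\ge\operatorname{def}(\omega)/4$.

Condition on regular data and on $\omega$. Select one unrecorded edge in each of the $J/k$ consecutive blocks of $k$ edges. Let $W$ be the sum of $\gamma^{2t}$ over the selected times. Since $\gamma^{2J}\le1/2$ and $1-\gamma^{2k}\le\min\{1,2k/H\}$,
$$W\ge\gamma^{2k}\,\frac{1-\gamma^{2J}}{1-\gamma^{2k}}\ge\frac{\gamma^{2k}}6\Big(1+\frac Hk\Big).$$
Let $Z\le W$ be the part of this sum that comes from invalid edges. Then $\operatorname{def}(\omega)\ge\sqrt Z\ge Z/\sqrt W$. By Lemma C.1(ii), the conditional mean of $Z$ is at least $15W/16$. Averaging over the prior and the data,
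$$\mathbb E\big[h_\sigma(\widetilde Y)-\eta_\sigma(h_\sigma)\big]\ge\Big(\frac{15}{128\sqrt6}-2^{-15}\Big)\gamma^k\sqrt{1+H/k}.$$
The constant exceeds $1/25$, so (5) holds for some $\sigma$.

For the converse, accept each trajectory with probability $\prod_{t<\ell}\pi(A_t\mid S_t)/\{\kappa b(A_t\mid S_t)\}$. Output the $\ell$-step return of the first accepted trajectory, or zero if there is none. The first $\ell$ transitions of an accepted trajectory have the target law, and truncation costs at most $H\gamma^\ell$. The probability that none is accepted is $(1-\kappa^{-\ell})^N\le\exp(-N\kappa^{-\ell})$. ∎

#### C.5 Proof of Corollary 2

Part (a) follows from Theorem 1. The upper bound in (b) follows from Theorem 2 with $\ell=\lceil\sqrt H\log H\rceil$. The upper bound in (c) follows from Theorem 4 with $T=\ell=\lceil H\log(2H/\varepsilon)\rceil$ and $N=\ell2^\ell$.

If $n\le2^H$, the hard family has $d,m,1/p_{\min}\lesssim H^2\log H$, so it belongs to the class when $H$ is large. If $n+Q\le2^{\sqrt H-3}$, then $k\le\sqrt H$ and $Q\le2^{\lfloor H/k\rfloor-1}$. Theorem 3 then gives a risk of at least $c$. If $n\le2^{H-3}$, then $k\le H$ and $\gamma^k\ge1/4$, so the right side of (5) is at least $1/100$. ∎

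### D. Proof of Theorem 5

Put $\lambda=H/2$. Let $U$ be uniform on $\mathbb F_2^{\lambda+1}$. Let $U_*$ be either $U$ (the null case) or the uniform law on $\{(v,\langle v,\zeta\rangle):v\in\mathbb F_2^\lambda\}$ (the planted case).

The states are pairs $(t,z)$ with $0\le t\le H$ and $z\in\mathbb F_2^{\lambda+1}$. The actions are $a\in\{0,\frac12,1\}$. For $t<H$, the next state is $(t+1,z')$ with $z'\sim(1-a)U+aU_*$. For $t=H$, the next state is $(H,0)$ and the reward is zero. The kernel is linear in $\phi=e_t\otimes(1,a)/\sqrt2$.

All trajectories start at $(0,0)$ and have length $H+1$. The behavior policy is uniform on $\{0,\frac12\}$, and the target takes action $1$. Under the behavior policy, the second moment matrix of $(1,a)$ has determinant $1/16$ and trace $9/8$. Hence Assumption 2 holds with $\tau=H+1$ and $p_{\min}=1/\{36(H+1)\}$.

Let $m=H(\lambda+1)$. At time $t<H$, the reward equals $((-1)^{z_i'})_i/\sqrt{\lambda+1}$ in the $t$-th block of coordinates and is zero elsewhere. The signs of a vector $y\in\mathbb R^m$ thus encode $H$ linear equations in $\lambda$ unknowns over $\mathbb F_2$. Define
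$$f(y)=\min_i|y_i|\cdot\mathbb 1\{\text{these equations are consistent}\}.$$
Gaussian elimination computes $f$ in polynomial time. The function is 1-Lipschitz on each closed orthant and vanishes on its boundary, so it is a utility.

Put $\varepsilon_0=\gamma^{H-1}/\sqrt{\lambda+1}\ge1/(e\sqrt H)$. In the planted case, $\eta(f)=\varepsilon_0$. In the null case, $2\lambda$ uniform equations are consistent with probability at most $2^{-\lambda}$, so $\eta(f)\le2^{-\lambda}\varepsilon_0$.

In the planted case, $(U+U_*)/2$ is exactly the law of a parity sample with noise $1/4$. In the null case it is uniform. The batch data can therefore be simulated from a noisy parity challenge. An estimate with risk at most $1/(30\sqrt H)\le\varepsilon_0/10$ is within $0.4\varepsilon_0$ of $\eta(f)$ with probability at least $3/4$. For $\lambda\ge4$, comparing it with $\varepsilon_0/2$ decides the challenge with probability at least $3/4$ in each case. This contradicts the assumption. ∎
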